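# Minimum Input Entropy of $k$-Deletion/Insertion Channels with a Given Number of Runs: Asymptotically Tight Bounds at Every Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input entropy of a received sequence is the entropy of the transmitted sequence conditioned on it. Singhvi, Sabary, Bar-Lev and Yaakobi showed that, for one deletion or one insertion under uniform transmission, the sequences with $R$ runs that have the least input entropy are the skewed ones, in which at most one run is longer than one symbol. We prove lower bounds that extend this to every number $k$ of errors, up to an additive term logarithmic in the length. They hold under uniform transmission for both channels, every fixed alphabet and every $R$. At a fixed error rate, every minimizer has only logarithmically many runs longer than one symbol. For the binary $k$-deletion channel with a symmetric Markov input of length $n$ and a fixed deletion rate, a skewed sequence remains optimal up to $O(n^{3/4}\log n)$. As the deletion rate then tends to one, the unrestricted minimizers have run density tending to zero if the flip probability of the input is below $\sqrt e/(1+\sqrt e)$, and tending to one if it is above.

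## I. Introduction

After deletions or insertions, the uncertainty about the transmitted sequence depends strongly on which sequence was received. This dependence was first studied in connection with the leakage of cryptographic keys [2], [3]. Singhvi et al. [1] called the remaining uncertainty the *input entropy* and studied it for the channels that delete or insert exactly $k$ symbols. For $k=1$ they expressed it as a sum over runs, and concluded that skewed sequences minimize it among all sequences with $R$ runs. They left open the extremal problem for $k>2$ and the case of non-uniform inputs.

When a constant fraction of the symbols is affected, errors in different runs interact, and no sum over runs is available. We show that the conclusion of [1] about the minimum nevertheless holds at every error rate, up to lower-order terms. Under uniform transmission, the minimum is affine in $R$ up to a logarithmic error. We also treat the deletion channel with binary symmetric Markov inputs. For some of these inputs, at high deletion rates, the alternating sequence has less input entropy than the constant one. We do not prove that a skewed sequence is an exact minimizer.

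Section II gives the motivation, and Section III states the problem and the results. Section IV passes from exactly $k$ errors to independent errors. Sections V and VI treat the two channels under uniform transmission, and Section VII treats Markov inputs. Section VIII lists open problems.

## II. Motivation

Two uses of the input entropy are discussed in [1]: measuring the secrecy left in a key after a subsequence is revealed, and ranking noisy copies in DNA reconstruction. By definition, the entropy is a sum over exponentially many candidates, whereas the number of runs can be read off in one pass. It is therefore useful to know the best guarantee that the number of runs provides. Markov inputs are a natural first non-uniform case, since they are standard in lower bounds on the deletion capacity.

## III. Preliminaries and Problem Statement

Logarithms are binary, $h$ is the binary entropy function, and $\Sigma_q=\{0,\dots,q-1\}$ with $q\ge2$. The received sequence is always $y\in\Sigma_q^m$. The set of such sequences with $R$ runs is $\Sigma_{q,R}^m$.

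A run is *long* if it has at least two symbols, and $\lambda(y)$ is the number of long runs. Thus $y$ is *skewed* when $\lambda(y)\le1$. Let $s_{m,R}$ be the skewed sequence consisting of the first $R$ symbols of $0101\cdots$, followed by $m-R$ copies of the last of them. The number of embeddings of $y$ in $x$ as a subsequence is $\omega_y(x)$.

The channel $k\text{-Del}$ deletes a uniformly chosen set of $k$ positions. The channel $k\text{-Ins}$ places $k$ independent uniform symbols at a uniformly chosen set of output positions. We write $\mathsf H^{\mathsf{In}}_{k\text{-Del}}(y)$ and $\mathsf H^{\mathsf{In}}_{k\text{-Ins}}(y)$ for the entropy of the input given the output $y$. The input is uniform until Section VII. In that case, by [1, Lemma 1], the input entropy of either channel at $y$ equals the entropy of the output of the other channel on input $y$.

**Problem 1.** For each channel, and for given $m$, $k$ and $R$, find the minimum input entropy over $\Sigma_{q,R}^m$.

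We use two standard facts.

- **(F1)** A nonnegative integer random variable with mean $k$ has entropy at most $\log(e(k+1))$.
- **(F2)** For an urn with $N$ balls of two colors, the laws of $j\le N$ draws with and without replacement are at total variation distance at most $2j/N$ [11].

### A. Related Work

Atashpendar et al. proved that constant sequences minimize the binary $k$-deletion input entropy for $k\le2$ [3], and for fixed $m$ and large $k$ [4]. Problem 1 was solved for $k=1$ in [1], and we know of no published solution for larger $k$. Ma and Zhang [5] determined the binary maximizers for $k=2$, and the $k$-insertion input entropy of the alternating sequence. Liron and Langberg [6] studied the counting analogue of Problem 1, in which entropy is replaced by the number of distinct subsequences.

Section V uses the concavity of value functions in partially observed control [10], a Lindeberg-type replacement argument, and classical facts on hidden Markov entropy [8], [9]. Section VI follows the law of the next surviving symbol from right to left and telescopes a potential. Soysal [7] uses such a recursion, with a computer-generated potential, to bound the deletion capacity.

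### B. Our Contributions

1. **The $k$-deletion channel** (Theorem 1). Let $n=m+k$ and $\delta=k/(n+1)$. Under uniform transmission, the minimum is
$$nH_{\rm con}+\frac{R}{1-\delta}\,(H_{\rm alt}-H_{\rm con})+O(q\log n).$$
Here $H_{\rm con}$ is explicit and $H_{\rm alt}$ is the entropy rate of a two-state hidden Markov source. Both depend only on $q$ and $\delta$.

2. **The $k$-insertion channel** (Theorem 2). Let $\delta=k/m\in(0,1)$. Under uniform transmission, the minimum is
$$R(1-\delta)\,h\!\left(\frac{\delta}{1+\delta}\right)+O(\log m).$$

3. **Extremal sequences** (Theorems 1 and 2, Corollary 2). The sequence $s_{m,R}$ attains both formulas, and the implied constants are absolute. If $\delta$ is bounded away from $0$ and $1$ and $q$ is fixed, every minimizer has $O(\log m)$ long runs.

4. **Markov inputs** (Theorems 3 and 4). For the binary deletion channel with a symmetric Markov input and a fixed deletion rate, we solve Problem 1 up to $O(n^{3/4}\log n)$. In the high-deletion limit, we find the flip probability at which the minimizers change from nearly constant to nearly alternating.

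For bounded $k$, the error terms are as large as the entropies themselves. The results are of interest when $k$ grows.

## IV. Reduction to Independent Errors

Fix $\delta\in(0,1)$, and put $p=1-\delta$ and $\gamma=\delta/q$.

The *insertion source* reads an input sequence with a pointer, which marks the *pending* symbol. At each step, with probability $p$ it *transmits* the pending symbol and advances the pointer. Otherwise it emits a uniform symbol and the pointer stays. Let $X(y)$ be its output up to and including the transmission of $y_m$.

Let $Y(y)$ be obtained by deleting each symbol of $y$ independently with probability $\delta$.

The following auxiliary lemma lets us fix the number of errors.

**Lemma 1.** Let $P_\ell$ be the law of the output of length $\ell$ on input $y$, obtained by insertions if $\ell\ge m$ and by deletions if $\ell\le m$. Then $H(P_\ell)$ is concave for $\ell\ge m$, and $H(P_\ell)-\ell\ln\ell$ is concave for $0\le\ell\le m$.

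*Proof.* Write $P(x)=P_{|x|}(x)$, and let superscripts denote deleted positions. In each case we choose $Z\sim P_\ell$ and distinct positions $I,J$ such that $Z^I,Z^J\sim P_{\ell-1}$ and $Z^{IJ}\sim P_{\ell-2}$. Then
$$H(P_\ell)-2H(P_{\ell-1})+H(P_{\ell-2})=\mathbb E\log\Lambda,\qquad \Lambda=\frac{P(Z^I)P(Z^J)}{P(Z)P(Z^{IJ})}.$$
Sums below omit terms with a zero denominator.

For insertions, let $I,J$ be the positions of the last two inserted symbols. The triple $(x,i,j)$ has probability $P(x^{ij})/(\ell(\ell-1)q^2)$, and $\sum_iP(x^i)=\ell qP(x)$. By Cauchy–Schwarz,
$$\sum_{i\ne j}P(x^i)P(x^j)\le\ell(\ell-1)q^2P(x)^2 .$$
Hence $\mathbb E\Lambda\le1$, and $\mathbb E\log\Lambda\le0$ by Jensen's inequality.

For deletions, let $(I,J)$ be a uniform ordered pair, independent of $Z$. A triple $(x,i,j)$ determines $v=x^{ij}$ and an ordered pair of single insertions into $v$, each given by a gap and a symbol. This map is two-to-one when $i,j$ are adjacent and one-to-one otherwise. The sum of $P$ over all single insertions into $v$ is $(\ell-1)P(v)$.

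Let $\Lambda'=\Lambda/2$ when $I,J$ are adjacent, and $\Lambda'=\Lambda$ otherwise. Then $\mathbb E\Lambda'\le(\ell-1)/\ell$. Adjacency has probability $2/\ell$, so
$$\mathbb E\log\Lambda\le 2/\ell+\log(1-1/\ell)\le1/\ell .$$
The corresponding second difference of $\ell\ln\ell$ is at least $1/\ell$. ∎

**Corollary 1.**

(a) If $\delta=k/(m+k+1)$ and $a\ne y_m$, then $\mathsf H^{\mathsf{In}}_{k\text{-Del}}(y)\ge H(X(ya))-\log(e(k+1))$.

(b) If $\delta=k/m$, then $\mathsf H^{\mathsf{In}}_{k\text{-Ins}}(y)\ge H(Y(y))-\log(2e(k+1))$.

*Proof.* (a) The number $K$ of insertions in $X(ya)$ has mean $(m+1)\delta/p=k$. Given $K$, the output is a sample from $P_{m+K}$ followed by $a$. Thus $H(X(ya))=H(K)+\mathbb EH(P_{m+K})$. Apply (F1) and Lemma 1.

(b) The length $L$ of $Y(y)$ has mean $\ell=m-k$, and $\mathbb E[L\ln(L/\ell)]\le\operatorname{Var}(L)/\ell\le1$. By Lemma 1, $\mathbb EH(P_L)\le H(P_\ell)+1$. Apply (F1) to $m-L$. ∎

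## V. Extremum Values for the $k$-Deletion Channel

For a finite measure $\mu$ of mass $|\mu|$, put $H(\mu)=|\mu|H(\mu/|\mu|)$. This function is concave and homogeneous, where *homogeneous* always means of degree one.

Run the insertion source on $0101\cdots$ with weight $u$, and on $1010\cdots$ with weight $v$. Let $A_N(u,v)$ be the entropy of the resulting measure on the first $N$ output symbols. It is symmetric, concave and homogeneous, and $A_0=0$. Conditioning on the first symbol gives
$$A_{N+1}(u,v)=A_1(u,v)+A_N(\gamma u,\gamma v+pu)+A_N(\gamma u+pv,\gamma v)+(q-2)A_N(\gamma u,\gamma v).\tag{1}$$

The increment $A_{N+1}(1,0)-A_N(1,0)$ is the entropy of symbol $N+1$ given the earlier ones. It is nondecreasing in $N$, since conditioning also on the pending symbol after the first step gives the previous increment. Define
$$H_{\rm con}=A_1(1,0)=H(\gamma+p,\gamma,\dots,\gamma),\qquad H_{\rm alt}=\lim_{N\to\infty}\big(A_{N+1}(1,0)-A_N(1,0)\big).$$
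These are the entropy rates on constant and on alternating input, and $H_{\rm con}\le H_{\rm alt}$.

### A. The Lower Bound

Compared with an alternating input, a repeated symbol can save entropy. The next lemma shows that the saving is largest when the observer already knows the pending symbol, as happens inside a very long run. Let $Q(u,v)=uv/(u+v)$, with $Q(0,0)=0$.

**Lemma 2.** Let $A$ be a homogeneous function on $[0,\infty)^2$ such that $A-cQ$ is concave, where $c\ge0$. Let $0<\tau<1$ and $\kappa=A(1-\tau,\tau)-A(1,0)$. For $V\ge0$ and $0\le\sigma\le U$,
$$A\big((1-\tau)U+\tau\sigma,\;V+\tau(U-\sigma)\big)\ \ge\ A\big((1-\tau)U,\;V+\tau U\big)-\kappa\sigma+c\tau^2Q(\sigma,U+V-\sigma).$$
If $A$ is symmetric, then also $\kappa\ge c\tau(1-\tau)$.

*Proof.* First let $c=0$. The left side is concave in $\sigma$, and equality holds at $\sigma=0$. So it suffices to take $\sigma=U>0$, where the claim reads
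$$A(U,V)-A(U,0)\ \ge\ A\big((1-\tau)U,\tau U+V\big)-A\big((1-\tau)U,\tau U\big).$$
Both sides vanish if $V=0$. Otherwise, divided by $V$, they are the slopes of the concave function $A(1,\cdot)$ over the intervals
$$\Big[0,\frac VU\Big]\qquad\text{and}\qquad\Big[\frac{\tau}{1-\tau},\frac{\tau+V/U}{1-\tau}\Big].$$
Each endpoint of the second interval exceeds the corresponding endpoint of the first, which proves the inequality. Symmetry and concavity give $\kappa\ge0$.

For $A=Q$ we have $\kappa=\tau(1-\tau)$. The left side minus the first two terms on the right equals
$$\frac{\tau\sigma\big((2-\tau)V+\tau(U-\sigma)\big)}{U+V}\ \ge\ \tau^2Q(\sigma,U+V-\sigma).$$
The general case follows by adding the statements for $A-cQ$ and $cQ$. ∎

**Lemma 3.** Every $y\in\Sigma_{q,R}^m$ satisfies
$$H(X(y))\ \ge\ \frac{RH_{\rm alt}+(m-R)H_{\rm con}}{p}+p^5\gamma^3(\lambda(y)-1)^+ .$$

*Proof.* Extend $y$ by the infinite tail $a'y_ma'y_m\cdots$, where $a'\ne y_m$. Call a position a *repeat* if the next position holds the same symbol. There are $m-R$ repeats.

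Let $X_1,X_2,\dots$ be the output, and let $S_t$ be the pending symbol after $t$ steps. Let $E_t$ be the event that the pointer is then at a repeat and $X_{t+1}=S_t$. Put $\pi_t=\Pr(E_t\mid X_1^{t+1})$.

Set $\tau=p/(\gamma+p)$, and let $\kappa_N$ be the constant of Lemma 2 for $A_N$. Equation (1) at $(1,0)$ gives
$$(\gamma+p)\kappa_N=A_{N+1}(1,0)-A_N(1,0)-H_{\rm con}\le H_{\rm alt}-H_{\rm con}.\tag{2}$$
The second derivative of $A_1(u,1-u)$ is at most $-4p^2$. By (1), Lemma 2 therefore applies to $A_N$ with $c=2p^2$ whenever $N\ge1$. Since $\tau\ge p$ and $1-\tau\ge\gamma$, both $c\tau^2$ and $\kappa_N$ are then at least $c'=2p^4\gamma$.

**Step 1: an interpolation.** For a measure $\mu$ on $\Sigma_q$, define
$$\hat A_N(\mu)=A_N(u,v),\qquad u=\max\{\max_a\mu_a,\ |\mu|/2\},\quad v=|\mu|-u .$$
By symmetry and concavity,
$$\hat A_N(\mu)\ge A_N(u',v')\quad\text{whenever } u'+v'=|\mu|\text{ and }\max_a\mu_a\le\max(u',v').\tag{3}$$
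For $x\in\Sigma_q^t$, put $\mu^x_a=\Pr(X_1^t=x,S_t=a)$. Fix $N$ and define
$$\Psi_t=H(X_1^t)+\sum_{x\in\Sigma_q^t}\hat A_{N-t}(\mu^x).$$
Then $\Psi_0=A_N(1,0)$ and $\Psi_N=H(X_1^N)$. We claim that
$$\Psi_{t+1}-\Psi_t\ \ge\ -\kappa_{N-t-1}\Pr(E_t)+c'\,\mathbb E[\pi_t(1-\pi_t)],\tag{4}$$
where $c'$ is read as $0$ for $t=N-1$.

**Step 2: proof of (4).** Fix $x$. Write $\mu=\mu^x$, with $u,v$ as above, and write $A=A_{N-t-1}$ and $\kappa=\kappa_{N-t-1}$. Put
$$\sigma_a=\Pr(X_1^{t+1}=xa,\ E_t),\qquad D_a=-\kappa\sigma_a+c'Q(\sigma_a,|\mu^{xa}|-\sigma_a).$$
Each $D_a$ is nonpositive, because $\kappa\ge c'$ and $Q(\sigma,\cdot)\le\sigma$.

The measure $\mu^{xa}$ consists of $\gamma\mu$ and an additional mass $p\mu_a$. Exactly $\tau\sigma_a$ of the additional mass lies on $a$. Let $f(s)=A(\gamma u+ps,\gamma v)$, which is concave. By (3), $\hat A(\mu^{xa})\ge f(\mu_a)$ for every $a$. We show that
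$$\sum_a\hat A(\mu^{xa})\ \ge\ A(\gamma u,\gamma v+pu)+f(v)+(q-2)f(0)+\sum_aD_a.\tag{5}$$

*Case I: $u=v$.* The $\mu_a$ lie in $[0,u]$ and sum to $2u$, so $\sum_af(\mu_a)\ge2f(u)+(q-2)f(0)$. By symmetry $f(u)=A(\gamma u,\gamma v+pu)$, and (5) follows.

*Case II: $u>v$.* Some symbol $b$ has $\mu_b=u$. The other masses sum to $v$, so $\sum_{a\ne b}f(\mu_a)\ge f(v)+(q-2)f(0)$. For $b$, use (3) and then Lemma 2 with $U=(\gamma+p)u$ and $V=\gamma v$:
$$\hat A(\mu^{xb})\ge A(\gamma u+\tau\sigma_b,\ \gamma v+pu-\tau\sigma_b)\ge A(\gamma u,\gamma v+pu)+D_b .$$
This gives (5).

The vector $(u,v,0,\dots,0)$ majorizes $\mu$, so $|\mu|\,H(X_{t+1}\mid X_1^t=x)\ge A_1(u,v)$. Add this to (5), apply (1), and sum over $x$. This proves (4).

**Step 3: the gain from long runs.** Let $F_t\subseteq E_t$ be the event that steps $t$ and $t+1$ transmit the symbol before a long run and the first symbol of that run. Then $\sum_t\Pr(F_t)\ge p(\lambda(y)-1)^+$.

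Replace these two transmissions by insertions of the same symbols. This map on histories of $t+1$ steps is injective and preserves the output. It multiplies the probability by $(\gamma/p)^2$, and its image lies outside $E_t$. Hence both $\pi_t$ and $1-\pi_t$ are at least $\gamma^2\Pr(F_t\mid X_1^{t+1})$, and
$$\sum_t\mathbb E[\pi_t(1-\pi_t)]\ge\tfrac12\,p\gamma^2(\lambda(y)-1)^+.\tag{6}$$

**Step 4: summation.** The pointer spends $1/p$ steps at each position on average, so $\sum_t\Pr(E_t)=(\gamma+p)(m-R)/p$.

Let $L=|X(y)|$, which has mean $m/p$. After step $L$ the source runs independently on an alternating input. Thus
$$H(X_1^N)\le H(X(y))+\mathbb EA_{(N-L)^+}(1,0).$$
By dominated convergence, $A_N(1,0)-\mathbb EA_{(N-L)^+}(1,0)\to mH_{\rm alt}/p$. Sum (4) over $t<N$, use (2), let $N\to\infty$, and use (6). The result is
$$H(X(y))\ge\frac mpH_{\rm alt}-\frac{m-R}{p}(H_{\rm alt}-H_{\rm con})+p^5\gamma^3(\lambda(y)-1)^+ .\qquad∎$$

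### B. The Minimum Input Entropy

For the matching upper bound, we need a predictor with short memory.

**Lemma 4.** Run the source on an alternating input whose first symbol $S_0$ is uniform in $\{0,1\}$. For $w\ge1$,
$$H(X_{w+1}\mid X_1^w)\le H_{\rm alt}+q\delta^{w-1}.$$

*Proof.* Since $H(X_{w+1}\mid X_1^w,S_0)\le H_{\rm alt}$, it suffices to bound $I(X_{w+1};S_0\mid X_1^w)$. Let
$$\Delta=\big|\Pr(S_w=0\mid X_1^w,S_0)-\Pr(S_w=0\mid X_1^w)\big|.$$
Each next symbol has conditional probability at least $\gamma$, and revealing $S_0$ changes this probability by at most $p\Delta$. So the mutual information is at most $(p/\gamma)\,\mathbb E\Delta\,\log e$.

Let $M_x$ be the $2\times2$ matrix with entries $\Pr(S_0=s,X_1^w=x,S_w=s')$. It is one half of a product of $w$ triangular matrices with diagonal $(\gamma,\gamma)$. Hence $\det M_x=\gamma^{2w}/4$. Also $\Pr(X_1^w=x)\ge\gamma^w$. Therefore
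$$\mathbb E\Delta=\sum_x\frac{2\det M_x}{\Pr(X_1^w=x)}\le\frac{(q\gamma)^w}{2}=\frac{\delta^w}{2}.\qquad∎$$

**Theorem 1.** Assume uniform transmission. Let $m,k\ge1$, $1\le R\le m$, $n=m+k$ and $\delta=k/(n+1)$. Put $\Phi=nH_{\rm con}+\frac Rp(H_{\rm alt}-H_{\rm con})$. Every $y\in\Sigma_{q,R}^m$ satisfies
$$\mathsf H^{\mathsf{In}}_{k\text{-Del}}(y)\ \ge\ \Phi+p^5\gamma^3(\lambda(y)-1)^+-\log(e(k+1)),$$
and
$$\mathsf H^{\mathsf{In}}_{k\text{-Del}}(s_{m,R})\ \le\ \Phi+13q\log(n+1).$$

*Proof.* For the lower bound, apply Corollary 1(a), and then Lemma 3 to $ya$. The main term obtained is $(n+1)H_{\rm con}+\frac{R+1}p(H_{\rm alt}-H_{\rm con})\ge\Phi$.

For the upper bound, let $X$ be the output of $k\text{-Ins}$ on $s_{m,R}$. Put
$$w=1+\Big\lceil\frac{\log(n+1)}{\log(1/\delta)}\Big\rceil,\qquad C=\log\frac{\gamma+p}{\gamma}\le q\log\frac1\delta .$$
Since $\delta\ge1/(n+1)$, we have $(3w+2)C\le11q\log(n+1)$. If $w>n$, then $H(X)\le n\log q\le nH_{\rm con}+wC$, and we are done. Assume $w\le n$.

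We bound $H(X)$ by a cross-entropy. First describe the position $T$ of the $R$-th transmitted symbol, at cost $\log n$. Then predict $X_t$ as follows:

- for $t\le\min(w,T)$, by the uniform law;
- for $w<t\le T$, from the previous $w$ symbols, by the conditional law in Lemma 4;
- for $t>T$, by the output law of the source on the constant input formed by the last symbol of $s_{m,R}$.

All predicted probabilities lie in $[\gamma,\gamma+p]$, so any two symbol costs differ by at most $C$.

Mark transmissions by $1$ and insertions by $0$. For $w<t\le T$, the expected cost of $X_t$ given all the marks is a function $g$ of the marks at $t-w,\dots,t$. It does not depend on the phase of the alternating input, because the predictor is invariant under exchanging $0$ and $1$.

Append one mark $1$ and place the $n+1$ marks on a cycle. They form $m+1$ exchangeable blocks, each ending in a $1$, and the first $R$ blocks occupy positions $1,\dots,T$. The expected sum of $g$ over these positions is therefore the fraction $R/(m+1)$ of its expected sum over the cycle. It equals $(R/p)\,\mathbb Eg$, where the $w+1$ marks are now drawn without replacement from $m+1$ ones and $k$ zeros. By (F2) and Lemma 4,
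$$\mathbb Eg\le H_{\rm alt}+\frac{q+2(w+1)C}{n+1}.$$

The first $w$ positions add at most $wC$. Each of the last $m+1-R$ blocks has expected cost at most $H_{\rm con}/p$. In total,
$$H(X)\le\Phi+\log n+H_{\rm con}+q+(3w+2)C\le\Phi+13q\log(n+1).\qquad∎$$

## VI. Extremum Values for the $k$-Insertion Channel

Put $\varepsilon=\delta/(1+\delta)$. Then $\varepsilon<1/2$ and $\varepsilon=\delta(1-\varepsilon)$.

**Lemma 5.** Every $y\in\Sigma_{q,R}^m$ satisfies $H(Y(y))\ge Rp\,h(\varepsilon)+2(p\delta)^4\lambda(y)$.

*Proof.* Append a new symbol $y_{m+1}\notin\Sigma_q$ that is never deleted. Let $\nu_i$ be the law of the first surviving symbol at a position at least $i$. Then $\nu_i=p\mathbf 1_{y_i}+\delta\nu_{i+1}$ for $i\le m$.

Apply the chain rule, and condition each output symbol also on the position of the previous survivor. This gives
$$H(Y(y))\ \ge\ H(\nu_1)+p\sum_{i=1}^mH(\nu_{i+1})=\delta H(\nu_1)+p\sum_{i=1}^mH(\nu_i).\tag{7}$$

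Define
$$e_i=1-\nu_i(y_i),\qquad t_i=\max_{a\ne y_i}\nu_i(a),\qquad d_i=\min(e_i,1-t_i,\varepsilon),$$
and the potential $W_i=\max(\varepsilon-e_i,\ t_i-\varepsilon,\ 0)$. Then $d_i\ge\varepsilon-W_i$ and $W_{m+1}=\varepsilon$. No atom of $\nu_i$ exceeds $1-d_i$, and $h''\le-4$. Hence
$$H(\nu_i)\ge h(d_i)\ge\frac{h(\varepsilon)}{\varepsilon}d_i+2d_i(\varepsilon-d_i).\tag{8}$$
We claim that for $1\le i\le m$,
$$\Delta_i:=d_i+\frac\delta p(W_{i+1}-W_i)-\varepsilon\,\mathbb I_{y_i\ne y_{i+1}}\ \ge\ 0 .$$

*Case I: $y_i\ne y_{i+1}$.* Here $e_i\ge\delta(1-t_{i+1})$ and $t_i\le\delta\max(1-e_{i+1},t_{i+1})$. Using $\varepsilon=\delta(1-\varepsilon)$, we get $W_i\le\delta W_{i+1}$. Thus $\Delta_i\ge d_i+W_i-\varepsilon\ge0$.

*Case II: $y_i=y_{i+1}$.* Here $e_i=\delta e_{i+1}$ and $t_i=\delta t_{i+1}$. If $W_i\le W_{i+1}$, then $\Delta_i\ge d_i$. Otherwise $W_i=\varepsilon-e_i>0$, and so $d_i=e_i$. Then $W_i-W_{i+1}\le e_{i+1}-e_i=pd_i/\delta$, which gives $\Delta_i\ge0$. In both subcases we also have
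$$\Delta_i+(\varepsilon-d_i)/p\ge d_i.\tag{9}$$

Exactly $R$ indices fall under Case I. Summing over $i$ and using $d_1+W_1\ge\varepsilon$, we obtain
$$\delta d_1+p\sum_id_i\ge p\varepsilon R+p\sum_i\Delta_i .$$
Since $h(\varepsilon)/\varepsilon\ge2$, inequalities (7) and (8) give
$$H(Y(y))\ge Rp\,h(\varepsilon)+2p\sum_i\big(\Delta_i+d_i(\varepsilon-d_i)\big).$$

All terms in the sum are nonnegative. Let $i$ be the next-to-last position of a long run. Then $\nu_i$ gives mass at least $p\delta^2$ to each of the distinct symbols $y_i$ and $y_{i+2}$. Since also $\varepsilon\ge p\delta^2$, we have $d_i\ge p\delta^2$. By (9), term $i$ is at least $pd_i^2\ge p^3\delta^4$. ∎

**Theorem 2.** Assume uniform transmission. Let $1\le k<m$, $1\le R\le m$ and $\delta=k/m$. Every $y\in\Sigma_{q,R}^m$ satisfies
$$\mathsf H^{\mathsf{In}}_{k\text{-Ins}}(y)\ \ge\ Rp\,h(\varepsilon)+2(p\delta)^4\lambda(y)-\log(2e(k+1)),$$
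and
$$\mathsf H^{\mathsf{In}}_{k\text{-Ins}}(s_{m,R})\ \le\ Rp\,h(\varepsilon)+10\log(m+1).$$

*Proof.* The lower bound follows from Corollary 1(b) and Lemma 5.

The output of $k\text{-Del}$ on $s_{m,R}$ is determined by the sequence of survivors among the first $R$ positions. Let $L$ be their number, so that $\mathbb EL=pR$. Describe $L$, and then, for each survivor, whether it equals its predecessor. The predecessor of the first survivor is taken to be $1$.

Let $Z$ count the equalities, and predict each equality with probability $\varepsilon$. The cross-entropy is at most
$$\log(m+1)+Rp\,h(\varepsilon)+(\mathbb EZ-Rp\varepsilon)\log(1/\delta).$$

Position $i$ contributes to $Z$ exactly when it survives and the maximal deleted block just before it has odd length. Put $w=\lceil\log m/\log(1/\delta)\rceil$. For $i>w$, enlarge this event by also allowing all block lengths of at least $w$. The enlarged event depends on $w+1$ positions. Under independent deletions its probability is at most $p\varepsilon+\delta^w\le p\varepsilon+1/m$.

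By (F2), $\mathbb EZ-Rp\varepsilon\le w+1+2(w+1)$. Finally, $(w+1)\log(1/\delta)\le3\log m$. ∎

Comparing the two bounds in each theorem gives the following.

**Corollary 2.** Assume uniform transmission, fix $q$, and let $\delta$ range over a compact subset of $(0,1)$. For either channel and every $R$, each minimizer of the input entropy over $\Sigma_{q,R}^m$ has $O(\log m)$ long runs.

## VII. Extremum Values for Markov Inputs

Let $q=2$, and let the input of $k\text{-Del}$ be $n=m+k$ symbols of the stationary symmetric Markov chain with flip probability $\varphi\in(0,1)$. Let $\Pi$ be its transition matrix, and write $\mathsf H_\varphi(y)$ for the input entropy.

For $z\in(0,1)$, put $\Gamma=\sum_{j\ge0}z^j\Pi^{j+1}$. With $\eta=1-2\varphi$, its diagonal and off-diagonal entries are
$$g_0=\frac12\Big(\frac1{1-z}+\frac{\eta}{1-z\eta}\Big),\qquad g_1=\frac12\Big(\frac1{1-z}-\frac{\eta}{1-z\eta}\Big).$$

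We modify the insertion source. When the last emitted symbol is $c$ and the pending symbol is $s$, the source

- transmits $s$ with probability $\Pi(c,s)/\Gamma(c,s)$;
- inserts $x$ with probability $z\Pi(c,x)\Gamma(x,s)/\Gamma(c,s)$.

These probabilities sum to one because $\Gamma=\Pi+z\Pi\Gamma$.

The mean number of steps from one transmission to the next is $\ell_i=1+zg_i'(z)/g_i(z)$, where $i=0$ if the two symbols agree and $i=1$ otherwise. Each $\ell_i$ increases strictly from $1$ to $\infty$ with $z$. Let $H_{\rm con}(z)$ and $H_{\rm alt}(z)$ be the entropy rates on constant and alternating input. Let $X^\circ(y)$ be the output on $y_2\cdots y_m$, starting from $c=y_1$.

### A. A Fixed Number of Runs

In Lemmas 6 and 7, $\varphi$ is fixed and $z$ ranges over a compact subset of $(0,1)$. Put
$$\Phi_z=R\,\ell_1H_{\rm alt}(z)+(m-R)\,\ell_0H_{\rm con}(z).$$

**Lemma 6.** Every $y\in\Sigma_{2,R}^m$ satisfies $H(X^\circ(y))\ge\Phi_z-O(1)$. Moreover, $H(X^\circ(s_{m,R}))\le\Phi_z+O(\sqrt m)$.

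*Proof.* Let $A_N(u,v)$ now be the entropy of the next $N$ symbols on alternating input, where the pending symbol equals the last emitted symbol with weight $u$ and differs from it with weight $v$. This function is concave and homogeneous. Put $B_N=A_N(0,1)$.

On alternating input, every transmission leads to the state $(0,1)$. The output up to the first transmission has bounded mean length and bounded entropy. Hence $A_N(u,1-u)=B_N+O(1)$. Conditioning on the pending symbol gives $B_{N+N'}\ge B_N+B_{N'}-O(1)$. By Fekete's lemma, $H_{\rm alt}=\lim B_N/N$ exists and $B_N\le NH_{\rm alt}+O(1)$.

Given the past, and given that the emitted symbol equals the pending one, a step is a transmission with probability $\tau=1/(1+zg_0)$. This does not depend on $c$. Extend $y$ by an alternating tail, and define $E_t$, $\kappa_N$ and $\Psi_t$ as in Lemma 3, using $A_N$ itself in place of $\hat A_N$. The $\kappa_N$ are bounded.

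For an output prefix $xa$ of length $t+1$, let $U$ and $V$ be its probabilities jointly with $S_t=a$ and with $S_t\ne a$. Let $\sigma\le U$ be its probability jointly with $E_t$. The new weights are
$$\big((1-\tau)U+\tau\sigma,\ V+\tau(U-\sigma)\big).$$
An alternating input, started from the same weights after $x$, gives the same $U$ and $V$, with $\sigma=0$. The chain rule and Lemma 2, without its quadratic term, therefore give $\Psi_{t+1}-\Psi_t\ge-\kappa_{N-t-1}\Pr(E_t)$. Thus
$$H(X_1^N)\ \ge\ \Psi_0-\sum_{t<N}\kappa_{N-t-1}\Pr(E_t),\qquad \Psi_0=B_N+O(1).\tag{10}$$

The same argument applies to an infinite constant input. There (10) is an equality, because each prefix has either $U=0$, or $V=0$ and $\sigma=U$. The output is then an ergodic Markov chain, and $\tau\Pr(E_t)\to1/\ell_0$. Dividing by $N$ shows that the Cesàro means of $\kappa_N$ converge to $\tau\ell_0(H_{\rm alt}-H_{\rm con})$.

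Return to $y$, and let $L=|X^\circ(y)|$. We have
$$\mathbb EL=R\ell_1+(m-R)\ell_0+O(1),\qquad \tau\sum_t\Pr(E_t)=m-R+O(1),$$
and $H(X_1^N)\le H(X^\circ(y))+\mathbb EB_{(N-L)^+}$. Substitute the last bound into (10), and take Cesàro means in $N$ using dominated convergence. This yields
$$H(X^\circ(y))\ge H_{\rm alt}\,\mathbb EL-(m-R)\ell_0(H_{\rm alt}-H_{\rm con})-O(1)=\Phi_z-O(1).$$

For $s_{m,R}$, the output is a part produced on alternating input followed by a part produced on constant input. Their lengths have means $(R-1)\ell_1$ and $(m-R)\ell_0$, and variances $O(m)$. Replacing each length by its rounded mean changes the entropy of that part by $O(\sqrt m)$. For a fixed length $N$, the two entropies are at most $NH_{\rm alt}+O(1)$ and $NH_{\rm con}+O(1)$. ∎

**Lemma 7.** If $y\in\Sigma_{2,R}^m$ and $R\ell_1+(m-R)\ell_0=n$, then
$$\mathsf H_\varphi(y)=H(X^\circ(y))+O(n^{3/4}\log n).$$

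*Proof.* Form $X$ by extending $y_1X^\circ(y)$ at both ends with the chain $\Pi$. The two extensions are independent, and each has length $j\ge0$ with probability $(1-z)z^j$. Then $H(X)=H(X^\circ(y))+O(1)$.

The sequence $X$ consists of $y$ with $m+1$ independent blocks inserted. The transition probabilities telescope. So the probability of a sequence $x$ together with a given embedding of $y$ is proportional to $z^{|x|}$ times the prior probability of $x$. It follows that, given $X$, the embedding is uniform. It also follows that, given $|X|=n$, the law of $X$ is the required posterior.

The block lengths have uniformly exponential tails, and their masses at $0$ and $1$ are bounded below. For such independent summands, the local limit theorem [13] gives probability $\Theta(n^{-1/2})$ to every integer within $O(1)$ of the mean of the sum. Hence $\Pr(|X|=n)=\Theta(n^{-1/2})$.

Let $\imath=-\log\Pr(X)$. It is a sum of $m+1$ independent terms of bounded variance, minus $f=\log\omega_y(X)$. Let $f_j$ be the value of $f$ after removing block $j$. As $f_j$ does not depend on that block, the Efron–Stein inequality [12, Theorem 3.1] gives $\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2$.

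We have $f\ge f_j$. If $f-f_j>t$, then the true embedding avoids an interval of positions that is avoided by less than a fraction $2^{-t}$ of all embeddings. By a union bound over intervals, this has probability at most $|X|^22^{-t}$ given $X$. Hence $\mathbb E(f-f_j)^2=O(\log^2n)$, and $\operatorname{Var}\imath=O(n\log^2n)$.

By Cauchy–Schwarz,
$$\big|\mathbb E[\imath\mid |X|=n]-H(X)\big|\le\sqrt{\frac{\operatorname{Var}\imath}{\Pr(|X|=n)}}=O(n^{3/4}\log n).$$
Finally, $\mathsf H_\varphi(y)=\mathbb E[\imath\mid |X|=n]+\log\Pr(|X|=n)$. ∎

**Theorem 3.** Fix $\varphi\in(0,1)$, and let $k/n$ range over a compact subset of $(0,1)$. For $1\le R\le m$, let $z$ be the solution of $R\ell_1+(m-R)\ell_0=n$. Uniformly in $R$, both $\min_{y\in\Sigma_{2,R}^m}\mathsf H_\varphi(y)$ and $\mathsf H_\varphi(s_{m,R})$ equal $\Phi_z+O(n^{3/4}\log n)$.

*Proof.* The ratio $n/m$ lies between $\ell_0$ and $\ell_1$, so $z$ stays in a compact subset of $(0,1)$. The same $z$ serves every $y$ with $R$ runs. Apply Lemmas 6 and 7. ∎

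### B. The Unrestricted Minimum

Put
$$\chi=\frac{1-\varphi}{\varphi},\qquad \varphi^*=\frac{\sqrt e}{1+\sqrt e}\approx0.6225 .$$

**Theorem 4.** Fix $\varphi\in(0,1)$ and a sufficiently small $p>0$. Let $m=\lfloor pn\rfloor$ and $n\to\infty$. Uniformly in $R$,
$$\frac1n\min_{y\in\Sigma_{2,R}^m}\mathsf H_\varphi(y)=h(\varphi)-\frac{\chi p^2}{2}\Big(\log(e\chi)-\frac Rm\log(e\chi^2)\Big)+O_\varphi(p^3)+o(1).$$
Consequently, the following hold for large $n$.

1. If $\varphi<\varphi^*$, every minimizer of $\mathsf H_\varphi$ over $\Sigma_2^m$ has $O_\varphi(p)\,m$ runs.
2. If $\varphi>\varphi^*$, every minimizer has $(1-O_\varphi(p))\,m$ runs. The input entropy of the constant sequence then exceeds that of the alternating sequence by $\Omega_\varphi(p^2n)$.

*Proof.* Put $\zeta=1-z$. The formulas for $g_0,g_1$ give $\ell_i=1/\zeta+O(1)$. Hence $\zeta=p+O(p^2)$ and $R\ell_1/n=R/m+O(p)$. Substituting Claim 1 of the Appendix into Theorem 3 gives the expansion.

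The coefficient $\log(e\chi^2)$ is positive for $\varphi<\varphi^*$ and negative for $\varphi>\varphi^*$. Compare a minimizer with the cases $R=1$ and $R=m$, which contain only the constant and the alternating sequences, respectively. ∎

## VIII. Conclusion

Under uniform transmission, the minimum input entropy for a given number of runs is determined for both channels and every $k$, up to a logarithmic term. A skewed sequence attains it to that accuracy. At fixed deletion rates, a skewed sequence remains asymptotically optimal under binary symmetric Markov inputs, even when the best number of runs moves from one extreme to the other.

### A. Future Work and Open Problems

- **Exact minimizers.** Is $s_{m,R}$ an exact minimizer for all $m$, $k$ and $R$ under uniform transmission? Our bounds leave a logarithmic gap.
- **The maximum.** Our arguments do not determine the largest input entropy for a given number of runs at a fixed error rate.
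- **Markov inputs at other rates.** Theorem 3 reduces the unrestricted minimum, asymptotically, to an optimization over $R/m$. Can the optimum lie strictly between $0$ and $1$?

## Appendix

**Claim 1.** For fixed $\varphi$ and $\zeta=1-z\to0$,
$$H_{\rm con}(z)=h(\varphi)-\frac{\chi\zeta^2}{2}\log(e\chi)+O(\zeta^3),\qquad H_{\rm alt}(z)=h(\varphi)+\frac{\chi\zeta^2}{2}\log\chi+O(\zeta^3).$$

*Proof.* Each entropy rate equals $h(\varphi)+(F-\varphi)\log\chi-D$. Here $F$ is the frequency of flips in the output, and $D$ is its relative entropy rate with respect to the prior.

*The flip frequency.* A stretch of $L$ steps from one transmission to the next, containing $j$ flips, contributes $z^{L-1}\varphi^j(1-\varphi)^{L-j}$ to $g_i$. Hence $\mathbb E[j-\varphi L]=\varphi(1-\varphi)\,\partial_\varphi\ln g_i$. By the renewal-reward theorem,
$$F-\varphi=\frac{\varphi(1-\varphi)\,\partial_\varphi\ln g_i}{\ell_i}=\mp\frac{\chi\zeta^2}{2}+O(\zeta^3).$$
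The upper sign applies to the constant input ($i=0$), and the lower sign to the alternating input ($i=1$).

*The relative entropy.* Write the symbols as $\pm1$. Define $\theta$ by $(1+\theta)/(1-\theta)=(1+zg_0)/(zg_1)$, so that $\theta=\zeta/(2\varphi)+O(\zeta^2)$. Given $c$ and $s$, the source emits $x$ with probability
$$\Pi(c,x)\frac{1+\theta sx}{1+\theta\eta sc}=\Pi(c,x)\big(1+\theta s(x-\eta c)+O(\zeta^2)\big).\tag{11}$$
Put $\beta_t=\mathbb E[S_t\mid X_1^t]$. Averaging (11) over $s$ shows that step $t+1$ has conditional relative entropy
$$\tfrac12\theta^2(1-\eta^2)\beta_t^2\log e+O(\zeta^3)=\tfrac12\chi\zeta^2\beta_t^2\log e+O(\zeta^3).$$
On constant input $\beta_t^2=1$, which gives the first formula. For the second, it remains to show that $\limsup_t\mathbb E\beta_t^2=O(\zeta)$ on alternating input.

Let $\tilde\beta_t=\mathbb E[S_t\mid X_1^{t+1}]$. By (11), $\tilde\beta_t-\beta_t$ is $O(\zeta)$, and it has mean zero given $X_1^t$. So $\mathbb E\tilde\beta_t^2=\mathbb E\beta_t^2+O(\zeta^2)$. A transmission flips the pending symbol, and therefore
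$$\beta_{t+1}=(1-\tau)\tilde\beta_t-\tau X_{t+1},\qquad \tau=2\zeta+O(\zeta^2).\tag{12}$$
By (11) and (12), $\mathbb E[\beta_{t+1}X_{t+1}]=\eta\,\mathbb E[\beta_tX_t]+O(\zeta)$. Since $|\eta|<1$, this expectation is $O(\zeta)$ for large $t$, and so is $\mathbb E[\tilde\beta_tX_{t+1}]$. Squaring (12) gives
$$\mathbb E\beta_{t+1}^2\le(1-\tau)\,\mathbb E\beta_t^2+O(\zeta^2)$$
for large $t$, and the required bound follows. ∎
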